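# A Short Proof of the Covariance Extension Theorem for ARMA Graphical Models

Claude

*Autonomous unpublished manuscript*

***Abstract*— Suppose that the covariance lags $0,\dots,n$ of a stationary vector process are prescribed on the vertices and edges of a graph, and that they admit a positive definite block Toeplitz completion. Fix a scalar pseudo-polynomial $\psi$ of degree at most $n$ that is positive on the unit circle. Avventi, Lindquist and Wahlberg showed that exactly one spectral density matching these data maximizes the $\psi$-weighted entropy, and that it is an autoregressive moving-average (ARMA) spectrum whose inverse is supported on the graph. We give a short, self-contained proof. The dual functional is minimized over an explicit compact set, and one derivative, taken towards the identity matrix, shows that the minimizer is an interior point. No global inverse function theorem is needed, and the functional is never studied at infinity or on the boundary of its domain.**

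## I. Introduction

Let $x$ be a stationary Gaussian process in $\mathbb R^m$ with a positive definite spectral density $\Phi$, and let $E$ be the edge set of a graph on its components, loops included. Every two nonadjacent components are conditionally independent given the others precisely when

$$[\Phi^{-1}]_{k\ell}\equiv0,\qquad (k,\ell)\notin E; \tag{I.1}$$

see [3]. The associated covariance extension problem asks for such a density with

$$\int_{-\pi}^{\pi}e^{ij\theta}\Phi_{k\ell}(e^{i\theta})\frac{d\theta}{2\pi}=[R_j]_{k\ell},\qquad (k,\ell)\in E,\quad j=0,\dots,n, \tag{I.2}$$

for given real matrices $R_0,\dots,R_n$. The case $n=0$ is Dempster's covariance selection [4], and autoregressive models are treated in [5].

Assume that the data have a positive definite block Toeplitz completion. Theorem 7 of Avventi, Lindquist and Wahlberg [1] (see also [2]) then provides, for each positive scalar pseudo-polynomial $\psi$ of degree at most $n$, a solution $\hat\Phi=\psi\hat Q^{-1}$. It is the unique maximizer of a weighted entropy under (I.2), and the matrix pseudo-polynomial $\hat Q$ is the unique minimizer of a dual functional $\mathbb J_\psi$.

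The difficulty lies in the existence of $\hat Q$. The domain of $\mathbb J_\psi$ is an unbounded open cone, and $\mathbb J_\psi$ can remain finite at its boundary. The proofs known to us, of this theorem and of its close relatives, take one of two routes.

The first route shows that the moment map is proper and (locally) injective, and then applies a global inverse function theorem. It is taken in [1], following [7], and in [8, Theorem 3.4]. The continuation method of [9] is a variant.

The second route, which is the more elementary one, goes back to Byrnes, Gusev and Lindquist [6]; see also [10], [11]. Its closest form for our purposes is that of Zorzi [12, Section IV], who treats a regularized graphical problem in which $\psi$ also varies. It has three steps:

1. Extend $\mathbb J_\psi$ to singular $Q$, and prove lower semicontinuity there.
2. Prove that $\mathbb J_\psi$ tends to infinity with $\|Q\|$.
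3. Exclude a minimum on the boundary, by showing that a one-sided derivative there is $-\infty$.

In this paper we replace these three steps by one inequality. If $Q$ minimizes $\mathbb J_\psi$ over any convex subset of its domain that contains $I$, the derivative in the direction $I-Q$ is nonnegative. In the notation of Section II, this says

$$\langle R,Q\rangle+\int\psi\operatorname{tr}Q^{-1}\le\langle R,I\rangle+m\int\psi. \tag{I.3}$$

The first term bounds $Q$ from above, and the second then bounds it from below. The bounds do not depend on the subset, so it suffices to minimize over a compact set with room to spare.

The ingredients have precedents. Truncating a problem and removing the truncation by an a priori estimate is a standard device for variational inequalities [13]. The two terms in (I.3) have counterparts in the properness proofs, which also use the nonintegrability of $1/|\theta|$; see [7] and [8, Lemma 3.3 and Remark 3.6]. Step 3 in [12] uses the direction $I$. Our contribution is to observe that the single direction $I-Q$ gives both bounds before the moment equations are known to be solvable. We have not found this argument in the literature on the problem.

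Section II states the optimization problems and proves two classical inequalities. Section III proves the theorem. In Section IV we recover the homeomorphism that [1] obtains in the course of its proof.

## II. Preliminaries

We abbreviate $\int_{-\pi}^{\pi}F(e^{i\theta})\frac{d\theta}{2\pi}$ by $\int F$ and set $\langle F,G\rangle=\int\operatorname{tr}(FG^*)$. The norm $\|\cdot\|$ of a matrix is its operator norm. Inequalities between matrix functions hold pointwise on the unit circle. Let $\mathcal S_+^m$ be the class of integrable, Hermitian, positive definite $m\times m$ functions on the circle, identified when they agree almost everywhere.

By a pseudo-polynomial we mean a function

$$Q(z)=\sum_{j=-n}^{n}Q_jz^{-j},\qquad Q_{-j}=Q_j^{\mathsf T}\in\mathbb R^{m\times m}. \tag{II.1}$$

It is Hermitian on the circle, and $Q_j=\int e^{ij\theta}Q$. For an integrable $\Phi$,

$$\langle\Phi,Q\rangle=\sum_{j=-n}^{n}\operatorname{tr}(C_jQ_j^{\mathsf T}),\qquad C_j:=\int e^{ij\theta}\Phi. \tag{II.2}$$

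The positive definite pseudo-polynomials form the set $\mathcal Q(m,n)$.

The set $E\subset\{1,\dots,m\}^2$ is symmetric and contains the diagonal. The projection $\Pi_E$ sets the entries outside $E$ to zero. Let $\mathcal L$ be the finite-dimensional real space of pseudo-polynomials with $\Pi_EQ=Q$. Then

$$\mathcal P(m,n):=\mathcal L\cap\mathcal Q(m,n)$$

is open and convex in $\mathcal L$, and it contains $I$.

The data $R_0=R_0^{\mathsf T},R_1,\dots,R_n$ define a pseudo-polynomial $R$ as in (II.1) and a block Toeplitz matrix $T(R)=[R_{q-p}]_{p,q=0}^n$. We write $R\in\mathcal R_+^m(E)$ if some pseudo-polynomial $\bar R$ satisfies $\Pi_E\bar R=\Pi_ER$ and $T(\bar R)>0$. Such an $\bar R$ is called a completion of $R$.

### *The primal and the dual problem*

For $\psi\in\mathcal Q(1,n)$, $\Phi\in\mathcal S_+^m$ and $Q\in\mathcal Q(m,n)$, put

$$\mathbb I_\psi(\Phi)=\int\psi\log\det(\psi^{-1}\Phi),\qquad \mathbb J_\psi(Q)=\langle R,Q\rangle-\int\psi\,(m+\log\det Q).$$

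The first integrand is at most $\operatorname{tr}\Phi$, so $\mathbb I_\psi$ is well defined with values in $[-\infty,\infty)$. The two problems of [1] are

$$\max\{\mathbb I_\psi(\Phi):\ \Phi\in\mathcal S_+^m\text{ satisfies (I.2)}\} \tag{P$_E$}$$

and

$$\min\{\mathbb J_\psi(Q):\ Q\in\mathcal P(m,n)\}. \tag{D$_E$}$$

We have normalized $R$ so that $\langle R,Q\rangle$ is the pairing in [1, (II.3)]. The lag $j=0$ is missing from the display of (P$_E$) in [1], but it appears in the Lagrangian there. It must be included, since otherwise one could add arbitrarily large multiples of $I$ to $\Phi$.

A density $\Phi\in\mathcal S_+^m$ satisfying (I.2) is called feasible. Taking adjoints extends (I.2) to $-n\le j\le n$, so (II.2) gives

$$\langle R-\Phi,Q\rangle=0\qquad\text{for feasible }\Phi\text{ and }Q\in\mathcal L. \tag{II.3}$$

On $\mathcal P(m,n)$ the integrand of $\mathbb J_\psi$ is smooth in $\theta$ and in the coefficients of $Q$. Hence $\mathbb J_\psi$ is smooth there, with directional derivative

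$$\delta\mathbb J_\psi(Q;D)=\langle R-\psi Q^{-1},D\rangle,\qquad D\in\mathcal L. \tag{II.4}$$

### *Two classical inequalities*

The first inequality is often derived from spectral factorization. To stay within linear algebra, we use instead the familiar unitary dilation of a positive definite sequence [14, Chapter I].

*Proposition 1:* Let $\bar R$ be a completion of $R$ with $T(\bar R)\ge\varepsilon I$. Then

$$\langle R,Q\rangle\ge\varepsilon\int\operatorname{tr}Q,\qquad Q\in\mathcal P(m,n).$$

*Proof:* Put $S=\bar R-\varepsilon I$. Since $T(S)\ge0$, we can write $T(S)=W^{\mathsf T}W$, where $W=[W_0\ \cdots\ W_n]$ is real and each block has $m$ columns. By the Toeplitz structure, $[W_0\ \cdots\ W_{n-1}]$ and $[W_1\ \cdots\ W_n]$ have the same Gram matrix. Hence some orthogonal $U$ satisfies $UW_p=W_{p+1}$ for $0\le p<n$, and so $S_j=W_0^{\mathsf T}U^jW_0$ for $|j|\le n$.

Let $U=\sum_se^{i\theta_s}P_s$ be the spectral decomposition of $U$. Since $Q$ vanishes outside $E$,

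$$\langle R,Q\rangle-\varepsilon\int\operatorname{tr}Q=\sum_{j=-n}^n\operatorname{tr}(S_jQ_{-j})=\sum_s\operatorname{tr}\{W_0^{\mathsf T}P_sW_0\,Q(e^{i\theta_s})\}.$$

Each term on the right is nonnegative, because $W_0^{\mathsf T}P_sW_0\ge0$ and $Q>0$. ■

The second inequality is weak duality, together with its case of equality.

*Proposition 2:* For $\psi\in\mathcal Q(1,n)$, $\Phi\in\mathcal S_+^m$ and $Q\in\mathcal Q(m,n)$,

$$\mathbb I_\psi(\Phi)+\langle R-\Phi,Q\rangle\le\mathbb J_\psi(Q), \tag{II.5}$$

with equality if and only if $\Phi=\psi Q^{-1}$.

*Proof:* Put $X=\psi^{-1}Q^{1/2}\Phi Q^{1/2}>0$. The right side of (II.5) minus the left side is

$$\int\psi\,(\operatorname{tr}X-m-\log\det X).$$

The bracket is the sum of $\lambda-1-\log\lambda$ over the eigenvalues $\lambda$ of $X$. It is therefore nonnegative, and it vanishes exactly when $X=I$. ■

## III. Main results

Fix $R\in\mathcal R_+^m(E)$ and $\psi\in\mathcal Q(1,n)$. Choose a completion $\bar R$ and an $\varepsilon>0$ with $T(\bar R)\ge\varepsilon I$, and let $\mu>0$ be the minimum of $\psi$ on the circle. On $\mathcal P(m,n)$ define

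$$G(Q)=\langle R,Q\rangle+\int\psi\operatorname{tr}Q^{-1}.$$

Both terms are positive, the first by Proposition 1. Since $\langle\psi Q^{-1},Q\rangle=m\int\psi$, formula (II.4) gives the identity on which the proof rests:

$$\delta\mathbb J_\psi(Q;I-Q)=G(I)-G(Q). \tag{III.1}$$

Define the positive constants

$$c=G(I),\qquad b=(n+1)^2c/\varepsilon,\qquad a=b\,e^{-\pi bc/\mu}. \tag{III.2}$$

*Lemma 3:* If $Q\in\mathcal P(m,n)$ and $G(Q)\le c$, then $aI<Q<bI$.

*Proof:* We have $\langle R,Q\rangle<c$, so Proposition 1 yields

$$\|Q_j\|\le\int\|Q\|\le\int\operatorname{tr}Q<c/\varepsilon.$$

Both $2n+1$ and $\sum_{|j|\le n}|j|$ are at most $(n+1)^2$. Hence $\|Q\|<b$ and $\|dQ/d\theta\|\le b$ on the circle.

Let $\lambda$ be an eigenvalue of $Q(e^{i\theta_0})$ with unit eigenvector $v$. Then $v^*Q(e^{i(\theta_0+\theta)})v\le\lambda+b|\theta|$, so $Q(e^{i(\theta_0+\theta)})$ has an eigenvalue in $(0,\lambda+b|\theta|]$. Consequently

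$$c\ge\int\psi\operatorname{tr}Q^{-1}\ge\frac{\mu}{\pi}\int_0^\pi\frac{d\theta}{\lambda+b\theta}=\frac{\mu}{\pi b}\log\frac{\lambda+\pi b}{\lambda}>\frac{\mu}{\pi b}\log\frac b\lambda,$$

which means that $\lambda>a$. ■

*Lemma 4:* There is a $\hat Q\in\mathcal P(m,n)$ with $aI<\hat Q<bI$ such that $\hat\Phi=\psi\hat Q^{-1}$ is feasible.

*Proof:* The set

$$K=\{Q\in\mathcal L:\ aI\le Q\le bI\}$$

is a compact convex subset of $\mathcal P(m,n)$. It contains $I$ by Lemma 3. Let $\hat Q$ minimize the continuous function $\mathbb J_\psi$ on $K$. The segment from $\hat Q$ to $I$ lies in $K$, so $\delta\mathbb J_\psi(\hat Q;I-\hat Q)\ge0$. By (III.1), $G(\hat Q)\le c$, and Lemma 3 gives $aI<\hat Q<bI$ on the whole circle. Thus $\hat Q$ is an interior point of $K$ in $\mathcal L$, and by (II.4),

$$\langle R-\hat\Phi,D\rangle=0,\qquad D\in\mathcal L. \tag{III.3}$$

These are the moment equations. Indeed, $\hat\Phi$ is Hermitian and $\hat\Phi(e^{-i\theta})=\overline{\hat\Phi(e^{i\theta})}$, so its moments $C_j$ are real and $C_{-j}=C_j^{\mathsf T}$. We may therefore take $D_j=\Pi_E(R_j-C_j)$ in (III.3). By (II.2) this gives $\sum_j\operatorname{tr}(D_jD_j^{\mathsf T})=0$, which is (I.2). ■

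We can now prove Theorem 7 of [1], along with strong duality.

*Theorem 5:* Let $R\in\mathcal R_+^m(E)$ and $\psi\in\mathcal Q(1,n)$. Then $\mathbb J_\psi$ is strictly convex, and each of (P$_E$) and (D$_E$) has exactly one solution. The two solutions are related by

$$\hat\Phi=\psi\hat Q^{-1}.$$

In particular, $\hat\Phi$ is rational and satisfies (I.1). The optimal values coincide, and $aI<\hat Q<bI$ with the constants (III.2).

*Proof:* Take $\hat Q$ and $\hat\Phi$ from Lemma 4. For every feasible $\Phi$ and every $Q\in\mathcal P(m,n)$, Proposition 2 and (II.3) give

$$\mathbb I_\psi(\Phi)\le\mathbb J_\psi(\hat Q)=\mathbb I_\psi(\hat\Phi)\le\mathbb J_\psi(Q).$$

The first inequality is strict unless $\Phi=\hat\Phi$, and the last is strict unless $Q=\hat Q$. This proves optimality and uniqueness in both problems. Condition (I.1) holds because $\hat\Phi^{-1}=\hat Q/\psi$ and $\hat Q\in\mathcal L$.

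For strict convexity, let $Q=tQ^{(1)}+(1-t)Q^{(2)}$ with $0<t<1$ and distinct $Q^{(1)},Q^{(2)}\in\mathcal Q(m,n)$. Fix $\Phi=\psi Q^{-1}$. Then (II.5) is an equality at $Q$ and is strict at $Q^{(1)}$ and $Q^{(2)}$. Its left side is affine in the pseudo-polynomial, so $\mathbb J_\psi(Q)<t\,\mathbb J_\psi(Q^{(1)})+(1-t)\,\mathbb J_\psi(Q^{(2)})$. ■

## IV. Dependence of the model on the covariance data

In [1] the theorem is deduced from a topological property of the moment map

$$F_\psi(Q)(z)=\sum_{j=-n}^nz^{-j}\,\Pi_E\int e^{ij\theta}\psi Q^{-1}.$$

Here that property follows from the theorem and its explicit bounds.

*Corollary 6:* For $\psi\in\mathcal Q(1,n)$, the map $F_\psi$ is a homeomorphism of $\mathcal P(m,n)$ onto $\Pi_E\mathcal R_+^m(E)$.

*Proof:* The map is continuous. Let $C_j$ be the moments of $\psi Q^{-1}$, which are real, and let $u=\sum_{p=0}^nu_pe^{ip\theta}$ with $u_p\in\mathbb R^m$ not all zero. Then

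$$\sum_{p,q}u_p^{\mathsf T}C_{q-p}u_q=\int\psi\,u^*Q^{-1}u>0.$$

Hence $F_\psi$ maps into $\Pi_E\mathcal R_+^m(E)$, and it is onto by Lemma 4.

If $F_\psi(Q)=R$, then $\psi Q^{-1}$ is feasible for the data $R$, so $\mathbb J_\psi(Q)=\mathbb I_\psi(\psi Q^{-1})\le\mathbb J_\psi(\hat Q)$. Thus $Q=\hat Q$, and $F_\psi$ is injective.

Finally, let $R^{(\nu)}\to R$ in $\Pi_E\mathcal R_+^m(E)$, and choose $\bar R$ and $\varepsilon$ for $R$ as in Section III. For large $\nu$, the pseudo-polynomial $\bar R+R^{(\nu)}-R$ is a completion of $R^{(\nu)}$ whose Toeplitz matrix is at least $\frac\varepsilon2I$. The constants (III.2), formed from $R^{(\nu)}$ and $\varepsilon/2$, converge to positive limits. By Theorem 5 the points $F_\psi^{-1}(R^{(\nu)})$ therefore stay in a compact subset of $\mathcal P(m,n)$. Every cluster point is mapped to $R$, so the sequence converges to $F_\psi^{-1}(R)$. ■

## V. Conclusions

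We have proved the covariance extension theorem of [1] under its original hypotheses: a positive definite block Toeplitz completion of the data and a strictly positive scalar numerator. Existence comes down to the identity (III.1) and the estimate in Lemma 3. It uses linear algebra, calculus and the fact that a continuous function attains its minimum on a compact set. The same estimate gives explicit, though crude, upper and lower bounds on $\hat Q$, from which continuous dependence on the data follows.
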